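# Halfspaces Need Quadratically Complex Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning of halfspaces in $\mathbb R^d$ with region queries, in the model of Kontonis, Ma and Tzamos. A learner holds a pool $S$ of $n$ examples and asks whether every example in a region has a given label. When the answers refer to $S$, a query family of VC dimension $O(d)$ suffices for $O(d\log n)$ queries. When they refer to an unknown superset of $S$, the known bound on the VC dimension is $\tilde O(d^3)$.

We show that the right order in the second setting is $\Theta(d^2)$. Every query family of VC dimension less than $\binom{d-2}{2}$ forces $n/d^2$ queries on some pool, even for randomized learners. Nothing is assumed about the shape or measurability of the regions. Conversely, quadratic cones give a family of VC dimension at most $(1+o(1))d^2$ and an efficient learner that makes $\mathrm{poly}(d)\log n$ queries. For the exponent of the growth function, both bounds are $d^2/2\pm O(d)$.

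The lower bound comes from a geometric theorem, proved with an invariant measure on the affine limits of the query family. The same theorem shows that ellipsoids have asymptotically the smallest VC dimension among all families that approximate convex bodies within a bounded factor.

## 1 Introduction

Label queries are of little use for halfspaces on an arbitrary pool: a learner may have to query all $n$ points even in the plane [Das04]. Richer queries remove this obstacle, but the labeler then has to understand a richer language. It is therefore natural to look for the simplest language that still allows fast learning.

**Active Learning with Region Queries.** Kontonis, Ma and Tzamos [KMT24] made this trade-off precise through the following model.

**Definition 1.1 (Region queries [KMT24]).** A query is a pair $(T,z)$ with $T\subseteq\mathbb R^d$ and $z\in\{\pm1\}$. A query family $Q$ is fixed before the pool $S$ is seen, and its VC dimension is that of its regions. The labeler has a target $h^*$ and a labeling domain $L\supseteq S$, and reports whether $h^*(x)=z$ for all $x\in T\cap L$. Either answer is allowed if $T\cap L=\emptyset$. The learner must output the labels of $S$.

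Throughout, $h^*$ is a homogeneous halfspace in $\mathbb R^d$. For $L=S$, the general theorem of [KMT24] gives a family of VC dimension $O(d)$. For unknown $L$, their main algorithm uses a family whose VC dimension they bound by $\tilde O(d^3)$.

**Example: Rounding a Region.** If $L$ is unknown, a useful region must keep away from the decision boundary even where the pool has no points. Its shape must then follow the geometry of the pool, and an ellipsoid has about $d^2/2$ parameters.

This count is not a lower bound. Cubes have $d+1$ parameters, but rounding them to dyadic cubes gives a family of VC dimension one. A learner that accepts a factor $2^{\mathrm{poly}(d)}$ in its query count can round very coarsely. Moreover, over a valued field the family of all convex sets has VC dimension only $d+1$ [CM23]. This leads to our question.

*Can a well-chosen family of VC dimension $O(d)$ learn halfspaces when the labeling domain is unknown?*

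### 1.1 Our results

The *growth exponent* of a set family is the least integer $D\ge0$ such that, for some constant $C$, the family has at most $Cm^D$ traces on every set of $m\ge1$ points. A region then takes $D\log_2m+O(1)$ bits to specify on $m$ points. By Sauer's lemma, the growth exponent is at most the VC dimension.

**A Quadratic Lower Bound.** Below a quadratic threshold, no family gives even a sublinear number of queries.

**Theorem 1.2.** *Let $d\ge5$, and let $Q$ be a query family over $\mathbb R^d$ whose VC dimension, or merely whose growth exponent, is less than $\binom{d-2}{2}$. For every $n\ge d^2$ there is a pool $S$ of $n$ points with the following property. Any learner that labels $S$ correctly with probability at least $2/3$, for every halfspace and every finite $L\supseteq S$, makes at least $n/d^2$ queries from $Q$ in the worst case.*

To our knowledge, no superlinear lower bound on the VC dimension was known for this problem. The theorem shows that the $O(d)$ guarantee for shared pools does not extend to unknown labeling domains, already for halfspaces.

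**A Matching Query Family.** Quadratic complexity is also sufficient.

**Theorem 1.3.** *For $d\ge2$ there is a query family over $\mathbb R^d$ with growth exponent at most $\binom{d+2}{2}$ and VC dimension at most $(1+o(1))d^2$ such that the following holds. A learner labels every pool of $n\ge2$ points, for every halfspace and every $L\supseteq S$, with $O(d^6\log^2d\,\log n)$ queries and $\mathrm{poly}(d,n)$ real arithmetic operations.*

Thus the optimal growth exponent is $d^2/2\pm O(d)$. For the VC dimension, our bounds differ by a factor $2+o(1)$. The learner of Theorem 1.3 asks more queries than that of [KMT24], in exchange for simpler regions.

| Result | VC-dim($Q$) | Query Complexity | Efficient? | Labeling Domain |
|---|---|---|---|---|
| [KMT24] | $O(d)$ | $O(d\log n)$ | No | $L=S$ |
| [KMT24] | $\tilde O(d^3)$ | $\tilde O(d^3\log n)$ | Yes | $L\supseteq S$ |
| Theorem 1.3 | $\le(1+o(1))d^2$ | $\tilde O(d^6\log n)$ | Yes | $L\supseteq S$ |
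| Theorem 1.2 | $<\binom{d-2}{2}$ | $\ge n/d^2$ | any learner | $L\supseteq S$ |

**Approximating Convex Bodies.** The proof also rules out any analogue of the dyadic grid for ellipsoids.

**Corollary 1.4.** *Let $d\ge3$ and $\lambda<\infty$. Suppose that for every ellipsoid $E\subset\mathbb R^d$, a family $\mathcal R$ contains a set $T$ with $E\subseteq T\subseteq\lambda E$, where $E$ is dilated about its center. Then $\mathcal R$ has VC dimension at least $\binom{d-1}{2}$.*

Here $\lambda$ may depend arbitrarily on $d$. Ellipsoids approximate all convex bodies by John's theorem, and their VC dimension is $d(d+3)/2$ [AI11]. So the leading constant in the corollary is sharp.

### 1.2 Connection with Other Learning Models and Related Work

**Learning Halfspaces with Enriched Queries.** The closest work is [KMT24]. Its lower bound concerns a specially built class and is linear in the VC dimension of that class. Other ways around the hardness of label queries include comparisons [KLMZ17], membership queries outside the pool [HKLM20], and restrictions on the normal vector [BLMSS25]. Membership queries do not help here, since the queried point need not belong to $L$.

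**Decompositions of Space.** Large regions that avoid a hyperplane go back to Yao and Yao [YY85]. Chernikov and Starchenko [CS18] obtain homogeneous regions of bounded description complexity in all distal structures. Ezra, Har-Peled, Kaplan and Sharir [EHKS17] prove quadratic VC lower bounds for the range spaces of hyperplanes crossing simplices or vertical prisms. Their bounds concern these two specific shapes, whereas Theorem 1.2 concerns every possible family.

**Tools from Dynamics.** Studying a set through an invariant measure on its magnifications is an idea of Furstenberg [Fur08]. Our invariance step is the classical argument of Mautner [Mau57]. We apply these ideas to a whole set family, one coordinate at a time.

**Organization of the Paper.** Section 2 outlines the lower bound and Section 3 outlines the algorithm. Appendix A collects standard facts. Appendices B and C contain the full proofs.

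## 2 Lower Bound on the VC Dimension of the Query Class

Put $k=d-2$. We work in an affine hyperplane of $\mathbb R^d$ that misses the origin, and identify it with $\mathbb R^{k+1}$, with coordinates $x_0,\dots,x_k$. The targets become affine halfspaces. Let $\mathcal R$ be the family of regions restricted to this hyperplane. We may assume it is nonempty.

### 2.1 Limits of a Query Class

Let $G$ be the group of invertible affine maps of $\mathbb R^{k+1}$ with lower triangular linear part. Let $\mathcal K_\ell$ be the space of measurable functions $\varphi:\mathbb R^\ell\to[0,1]$, modulo null sets. We identify $\varphi$ with the measure $\varphi\,dx$ and use the vague topology.

For $A\in G$ and a finitely supported measure $\nu$, define the finite set of measures
$$\mathcal R(A,\nu)=\{\nu|_{A^{-1}T}:T\in\mathcal R\}.$$

**Definition 2.1.** A nonempty compact set $\mathcal F\subseteq\mathcal K_{k+1}$ is a *limit class* of $\mathcal R$ if it is the Hausdorff limit of sets $\mathcal R(A_t,\nu_t)$, where $A_t\in G$ and the finitely supported measures $\nu_t$ converge vaguely to Lebesgue measure.

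A polyhedron is *pointed* if its defining normals span the space, so that it contains no line. A function is *pointed* if it is nonzero and vanishes almost everywhere outside a pointed polyhedron.

Theorem 1.2 follows from the next two statements.

**Theorem 2.2.** *Let $k\ge2$. If every limit class of a family $\mathcal R$ on $\mathbb R^{k+1}$ contains a pointed function, then the growth exponent of $\mathcal R$ is at least $\binom k2$.*

**Theorem 2.3.** *Suppose that $\mathcal R$ has growth exponent $D<\infty$ and that some limit class contains no pointed function. For every $n\ge k+1$ there are a pool $S$ of $n$ points and a distribution over halfspaces and finite domains $L\supseteq S$ on which every learner making at most $q\le n$ queries succeeds with probability at most*
$$\frac{q\max\{D,k\}+1}{n}+\frac1{50}.$$

### 2.2 Overview of the Proofs

For Theorem 2.3, each target cuts off one pool point. The absence of pointed functions implies that a region of substantial mass meets the negative side of all but $k$ targets. Hidden negative examples therefore make the answer to such a query predictable. A region of very small mass contains at most $D$ points of a generic pool. We choose the number of hidden examples at a random scale, so that the learner is unlikely to find a region between these two cases.

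For Theorem 2.2, we draw a limit class from a $G$-invariant distribution. Magnifying a pointed function along $x_0$ gives a cylinder with a pointed cross-section $\psi$. A cylinder along $x_j$ is unchanged when $x_j$ is rescaled, while this rescaling can make a tilt of its axis arbitrarily small. Invariance then forces the class to contain all tilts of the cylinder toward later coordinates.

We next magnify along $x_{j+1}$. This creates a new cylinder direction and keeps all the tilts obtained so far. After $k$ steps, one limit class contains the cylinders over $\psi\circ g$ for all lower triangular $k\times k$ matrices $g$ with positive diagonal. These matrices have $\binom{k+1}{2}$ parameters. Because $\psi$ is pointed, its symmetries account for at most $k$ of them. The remaining $\binom k2$ parameters force the claimed growth exponent.

## 3 Efficient Active Learning with Quadratic Cones

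We keep the outline of the algorithm in [KMT24]. A Forster transform gives many pool points a large margin, and the modified perceptron of [BFKV98] runs on approximate counterexamples.

The change is in how a counterexample is located. The search in [KMT24] accumulates constraints along $d$ directions. Ours maintains one ball in an affine chart, and repeatedly replaces it by one of at most $2d$ slightly smaller balls that cover it. The new balls protrude from the old one, but their centers drift by only $O(d)$ in total. The counterexample we find therefore still has margin $\Omega(1/d)$, and every query needs only one quadratic inequality.

## 4 Conclusion and Future Directions

Hiding the labeling domain raises the VC dimension needed for halfspaces from $O(d)$ to $\Theta(d^2)$. We have determined the leading constant for the growth exponent. *Is it also $1/2$ for the VC dimension?*

Our hard pools come from a compactness argument, which gives no bound on the size of $L$ or on the precision of its points. *Does the quadratic bound persist when $|L|$ is polynomial in $n$?*

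## A Notation and Preliminaries

The halfspace with normal $w$ labels $x$ positive exactly when $w\cdot x\ge0$. The labeler in our lower bound answers "yes" on empty intersections. Our algorithm tolerates arbitrary answers there.

We write $\mathcal F\circ A=\{\varphi\circ A:\varphi\in\mathcal F\}$, and use the following standard facts.

**(i) Sauer's lemma.** A family of VC dimension $D$ has at most $\sum_{i\le D}\binom mi\le(m+1)^D$ traces on $m$ points. If $f$ ranges over a $D$-dimensional space of real functions, the sets $\{f\ge0\}$ have VC dimension at most $D$.

**(ii) Compactness.** Vague convergence of Radon measures means convergence against continuous, compactly supported test functions. It is metrizable, and a set of measures with uniformly bounded mass on each ball is relatively compact. The space $\mathcal K_\ell$ is compact, and on it the vague topology agrees with the weak* topology of $L^\infty$. The nonempty compact subsets of a compact metric space form a compact space under the Hausdorff metric.

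**(iii) Continuity.** Suppose $\varphi_t\to\varphi$ in $\mathcal K_\ell$ and $M_t\to M$, where $M_t$ and $M$ are surjective affine maps $\mathbb R^{\ell'}\to\mathbb R^\ell$. Then $\varphi_t\circ M_t\to\varphi\circ M$. To see this, complete $M$ to an invertible map by appending coordinates, append the same coordinates to $M_t$, and change variables. The transformed test functions converge in $L^1$.

**(iv) Amenability.** A solvable group acting by homeomorphisms on a nonempty compact metric space preserves a Borel probability measure. The group $G$ is solvable.

## B Missing Details in Section 2

### B.1 Proof of Theorem 2.2

Let $Z$ be the set of limit classes of $\mathcal R$. Assume that each contains a pointed function. We must show that the growth exponent is at least $\binom k2$.

**Lemma 1.** *The space $Z$ is nonempty and compact. The action $\mathcal F\mapsto\mathcal F\circ A$ of $G$ on $Z$ is continuous and preserves a probability measure $\mathbf P$.*

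*Proof.* Take any finitely supported $\nu_t$ converging to Lebesgue measure. The measures dominated by some $\nu_t$ form a relatively compact set. Hence a subsequence of $\mathcal R(\mathrm{id},\nu_t)$ converges. Its limit consists of measures dominated by Lebesgue measure, so it belongs to $Z$. A diagonal argument shows that $Z$ is closed, and hence compact by (ii).

If $(A_t,\nu_t)$ has limit class $\mathcal F$, then
$$\big(A_tA,\ |\det A|^{-1}(A^{-1})_*\nu_t\big)$$
has limit class $\mathcal F\circ A$. Thus $G$ acts on $Z$. The action is continuous by (iii), and (iv) gives $\mathbf P$. ∎

From now on, $\mathcal F$ is drawn from $\mathbf P$. We first find a cylinder. Let $\pi(x_0,y)=y$ for $y\in\mathbb R^k$.

**Lemma 2.** *There is a compact set $K\subseteq\mathcal K_k$ of pointed functions such that, with positive probability, $\psi\circ\pi\in\mathcal F$ for some $\psi\in K$.*

*Proof.* Every pointed polyhedron lies in a pointed polyhedron with rational data. Indeed, one can choose spanning rational normals in the cone generated by the original normals, together with large offsets.

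By countable additivity, there are therefore a pointed polyhedron $C$ and numbers $R,\delta,p>0$ with the following property. With probability at least $p$, the class $\mathcal F$ contains a function $\varphi$ that vanishes outside $C$ and has mean at least $\delta$ on $[-R,R]^{k+1}$.

Write $C=\{(x_0,y):a_ix_0+a_i'\cdot y\le b_i\text{ for all }i\}$, and set
$$C'=\{y:a_i'\cdot y\le b_i+R|a_i|\text{ for all }i\}.$$
The vectors $a_i'$ span $\mathbb R^k$, so $C'$ is pointed. Let $K$ consist of the functions in $\mathcal K_k$ that vanish outside $C'$ and have mean at least $\delta/2$ on $[-R,R]^k$. This set is compact.

For a function $\varphi$ as above, the slice $\varphi(s,\cdot)$ belongs to $K$ for at least a $\delta/2$ fraction of $s\in[-R,R]$. Define $A_{s,N}\in G$ by $A_{s,N}(x_0,y)=(s+x_0/N,y)$. For almost every $s$,
$$\varphi\circ A_{s,N}\longrightarrow\varphi(s,\cdot)\circ\pi\qquad(N\to\infty).\tag{1}$$
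This is Lebesgue's differentiation theorem applied to $s\mapsto\int\varphi(s,y)f(y)\,dy$, for $f$ in a countable dense subset of $L^1(\mathbb R^k)$.

Let $U_\eta\subseteq Z$ be the closed set of classes that have a member within distance $\eta$ of $\{\psi\circ\pi:\psi\in K\}$. Draw $s$ uniformly from $[-R,R]$, independently of $\mathcal F$. By invariance,
$$\mathbf P(U_\eta)=\Pr_{\mathcal F,s}[\mathcal F\circ A_{s,N}\in U_\eta]\qquad\text{for every }N.$$
By (1), with probability at least $p\delta/2$ the event on the right holds for all large $N$. Fatou's lemma gives $\mathbf P(U_\eta)\ge p\delta/2$. Let $\eta\downarrow0$. By compactness, every class in $\bigcap_\eta U_\eta$ contains some $\psi\circ\pi$ with $\psi\in K$. ∎

The next lemma tilts the cylinders. For $0\le j<k$ and $v\in\mathbb R^k$ with $v_1=\dots=v_j=0$, define the shear
$$S_{j,v}(x)=x+x_j\,(0,v).$$
For $0\le j\le k$, let $D_{j,\varepsilon}$ multiply the coordinate $x_j$ by $\varepsilon>0$. Both maps belong to $G$, and
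$$S_{j,v}D_{j,\varepsilon}=D_{j,\varepsilon}S_{j,\varepsilon v}.\tag{2}$$

**Lemma 3.** *Fix $j<k$. Almost surely, for every $\varphi\in\mathcal F$ that does not depend on $x_j$, and every $v$ as above, $\varphi\circ S_{j,v}\in\mathcal F$.*

*Proof.* Let $\mathrm{Cyl}(\mathcal F)$ be the set of members of $\mathcal F$ that do not depend on $x_j$. Independence of $x_j$ is a closed condition. Hence, for a closed ball $O\subseteq\mathcal K_{k+1}$, the set
$$U=\{\mathcal F\in Z:\mathrm{Cyl}(\mathcal F)\cap O\ne\emptyset\}$$
is closed. It is invariant under $D_{j,\varepsilon}$, because $\mathrm{Cyl}(\mathcal F\circ D_{j,\varepsilon})=\mathrm{Cyl}(\mathcal F)$.

Using this invariance, then (2), and then the invariance of $\mathbf P$, we obtain
$$\begin{aligned}
\mathbf P[\mathcal F\notin U,\ \mathcal F\circ S_{j,v}\in U]
&=\mathbf P[\mathcal F\circ D_{j,\varepsilon}\notin U,\ \mathcal F\circ D_{j,\varepsilon}S_{j,\varepsilon v}\in U]\\
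&=\mathbf P[\mathcal F\notin U,\ \mathcal F\circ S_{j,\varepsilon v}\in U].
\end{aligned}$$
The complement of $U$ is open and $S_{j,\varepsilon v}\to\mathrm{id}$ as $\varepsilon\to0$. By dominated convergence the last probability tends to zero, so the first equals zero. The events $\mathcal F\in U$ and $\mathcal F\circ S_{j,v}\in U$ have the same probability, and so they agree almost surely.

Apply this to all rational $v$ and all balls with rational radius centered in a countable dense set. A closed set is determined by which of these balls it meets. Thus, almost surely, $\mathrm{Cyl}(\mathcal F)=\mathrm{Cyl}(\mathcal F\circ S_{j,-v})$ for every rational $v$.

For $\varphi\in\mathrm{Cyl}(\mathcal F)$ this gives $\varphi\in\mathcal F\circ S_{j,-v}$, that is, $\varphi\circ S_{j,v}\in\mathcal F$. Since $\mathcal F$ is closed, the conclusion extends to real $v$. ∎

We now accumulate the tilts. Let $\mathcal T$ be the group of lower triangular $k\times k$ matrices with positive diagonal.

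**Lemma 4.** *There are a limit class $\mathcal F$ and a pointed $\psi\in\mathcal K_k$ such that $\mathcal F$ contains the function $x\mapsto\psi\big(g(x_0,\dots,x_{k-1})\big)$ for every $g\in\mathcal T$.*

*Proof.* For $0\le i<k$, put
$$V_i=\{v\in\mathbb R^k:v_1=\dots=v_i=0,\ v_{i+1}>0\}.$$
For $0\le j\le k$, let $\mathcal M_j$ be the following set of $k\times(k+1)$ matrices, with columns numbered $0,\dots,k$:
$$\mathcal M_j=\big\{[\,v^{(0)},\dots,v^{(j-1)},\ 0,\ e_{j+1},\dots,e_k\,]:v^{(i)}\in V_i\big\}.$$
Deleting the zero column leaves a member of $\mathcal T$, so all these matrices are surjective. Also $\mathcal M_0=\{\pi\}$ and $\mathcal M_k=\{[g,0]:g\in\mathcal T\}$.

Let $E_j$ be the event that some $\psi\in K$ satisfies $\psi\circ M\in\mathcal F$ for all $M\in\mathcal M_j$. It is closed, by (iii) and the compactness of $K$. Lemma 2 says that $\mathbf P(E_0)>0$. It suffices to prove $\mathbf P(E_{j+1})\ge\mathbf P(E_j)$ for $j<k$.

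Let $E_j'$ be the closed event that some $\psi\in K$ satisfies
$$\psi\circ MS_{j,v}\in\mathcal F\qquad\text{for all }M\in\mathcal M_j,\ v\in V_j.$$
The functions $\psi\circ M$ do not depend on $x_j$, so Lemma 3 gives $\mathbf P(E_j')\ge\mathbf P(E_j)$. Note that $MS_{j,v}$ is the matrix $M$ with its zero column replaced by $v$.

For each integer $N\ge1$, the event $\mathcal F\circ D_{j+1,N}\in E_j'$ has probability $\mathbf P(E_j')$. By the reverse Fatou lemma, with at least this probability it holds for infinitely many $N$. For each such $N$ there is $\psi_N\in K$ with
$$\psi_N\circ MS_{j,v}D_{j+1,1/N}\in\mathcal F\qquad\text{for all }M\in\mathcal M_j,\ v\in V_j.$$

Pass to a subsequence along which $\psi_N\to\psi\in K$. The matrix $MS_{j,v}D_{j+1,1/N}$ converges to $MS_{j,v}$ with column $j+1$ set to zero. As $M$ and $v$ vary, these limits are exactly the members of $\mathcal M_{j+1}$. By (iii) and the closedness of $\mathcal F$, the event $E_{j+1}$ holds. ∎

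Next we show that few of these parameters are lost to symmetries of $\psi$.

**Lemma 5.** *Let $\psi\in\mathcal K_k$ be pointed, and let $r=\binom k2$. There are smooth, compactly supported $f_1,\dots,f_r$ such that the image of*
$$\Phi:\mathcal T\to\mathbb R^r,\qquad \Phi(g)=\Big(\int\psi(gy)f_l(y)\,dy\Big)_{l\le r},$$
*has nonempty interior.*

*Proof.* For any smooth, compactly supported $f$, a change of variables shows that $\int\psi(gy)f(y)\,dy$ is smooth in $g$. Its derivative at the identity is a linear functional $\Lambda_f$ on the lower triangular matrices, which form a space of dimension $r+k$. We claim that $W=\bigcap_f\ker\Lambda_f$ has dimension at most $k$.

Let $X\in W$. Substituting $y'=e^{sX}y$ shows that the derivative of $s\mapsto\int\psi(e^{sX}y)f(y)\,dy$ at any $s$ equals $\Lambda_{\tilde f}(X)$ for another test function $\tilde f$. It therefore vanishes. So $\psi\circ e^{sX}=\psi$ almost everywhere, for every real $s$.

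Let $\Gamma$ be the closed convex hull of the support of $\psi\,dy$. It contains no line, it has an interior point $p$, and it is invariant under $e^{sX}$ for each $X\in W$.

Suppose $\dim W>k$. Then some nonzero $X\in W$ satisfies $Xp=0$. The set $(\Gamma-p)\cap(p-\Gamma)$ is a closed, symmetric, convex neighborhood of the origin that contains no line, so it is bounded. It is invariant under $e^{sX}$. Hence the matrices $e^{sX}$, $s\in\mathbb R$, are uniformly bounded.

The eigenvalues of the triangular matrix $X$ are real, so boundedness forces them all to be zero. But then $e^{sX}$ is a nonconstant polynomial in $s$, which is unbounded. This proves the claim.

We can thus choose $r$ linearly independent functionals $\Lambda_{f_l}$. The corresponding map $\Phi$ is a submersion at the identity. ∎

*Proof of Theorem 2.2.* Suppose that $\mathcal R$ has at most $Cm^D$ traces on any $m$ points. Take $\mathcal F$ and $\psi$ from Lemma 4.

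Multiply the test functions of Lemma 5 by a continuous, compactly supported function of $x_k$ with nonzero integral, and rescale. This gives test functions $F_1,\dots,F_r$ on $\mathbb R^{k+1}$, bounded by one in absolute value and supported in a ball $B$. The vectors $(\int\varphi F_l)_{l\le r}$, for $\varphi\in\mathcal F$, cover a nonempty open subset of $\mathbb R^r$.

Hence there is $c>0$ such that, for all small $\varepsilon$, we can choose $P=\lceil c\varepsilon^{-r}\rceil$ members of $\mathcal F$ whose vectors are pairwise more than $\varepsilon$ apart in the maximum norm. Approximate them by members of $\mathcal R(A_t,\nu_t)$ for a large $t$. We obtain $T_1,\dots,T_P\in\mathcal R$ with
$$\nu_t\big(B\cap A_t^{-1}(T_a\triangle T_b)\big)>\varepsilon\quad(a\ne b),\qquad \nu_t(B)\le C',$$
where $C'=\mathrm{vol}(B)+1$.

We finish with Dudley's sampling argument [Dud78]. Draw $m=\lceil2C'\varepsilon^{-1}\ln P\rceil$ independent points from the normalized measure $\nu_t|_B$, and apply $A_t$ to them. A given pair $T_a,T_b$ has the same trace on these points with probability at most $P^{-2}$. So for some sample all $P$ traces are distinct, and
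$$c\varepsilon^{-r}\le Cm^D=O\big((\varepsilon^{-1}\log(1/\varepsilon))^D\big).$$
Letting $\varepsilon\to0$ gives $D\ge r$. ∎

### B.2 Proof of Theorem 2.3

We begin by showing that small regions contain few generic points.

**Lemma 6.** *Suppose that a family has at most $Cm^D$ traces on any $m$ points. For every $\alpha>0$ there is $\varepsilon=\varepsilon(C,D,\alpha)>0$ with the following property. Let $\lambda_0,\dots,\lambda_D$ be finitely supported probability measures, and draw $p_j\sim\lambda_j$ independently. With probability at most $\alpha$, some member $T$ satisfies $p_j\in T$ and $\lambda_j(T)\le\varepsilon$ for all $j$.*

*Proof.* Put $\varepsilon=1/(2m(D+1))$, and let $\rho$ be the probability in question. Draw $m$ independent points from each $\lambda_j$.

Fix a choice of one index from each of the $D+1$ samples. With probability $\rho$, the chosen points have a witness $T$ as in the statement. Select such a $T$ as a function of those points alone. With conditional probability at least $1/2$, it contains none of the other samples.

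Different choices of indices give different traces in this way. Taking expectations,
$$\rho\, m^{D+1}/2\le C\big((D+1)m\big)^D.$$
For large $m$ this implies $\rho\le\alpha$. ∎

*Proof of Theorem 2.3.* Let $\mathcal F=\lim\mathcal R(A_t,\nu_t)$ contain no pointed function, and write $\mathcal R_t=\{A_t^{-1}T:T\in\mathcal R\}$. Invertible affine maps preserve halfspaces. It is therefore enough to construct a hard instance for one of the families $\mathcal R_t$.

**The targets.** Choose unit vectors $u_1,\dots,u_n\in\mathbb R^{k+1}$, any $k+1$ of which are linearly independent. Choose $\beta<1$ with $u_i\cdot u_j<\beta$ for all $i\ne j$. Let $h_i$ be negative exactly on
$$N_i=\{x:u_i\cdot x>\beta\}.$$
Let $B_i$ be an open ball around $u_i$ that lies in $N_i$ and misses every other $N_j$.

**Large regions.** Weight $\nu_t$ by the standard Gaussian density, restrict it to a ball whose radius tends to infinity sufficiently slowly, and normalize. The resulting finitely supported probability measures $\mu_t$ converge weakly to the Gaussian measure. In particular they are tight.

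We claim that for every $\delta>0$ there is $f(\delta)>0$ such that, for all large $t$ and all $T\in\mathcal R_t$,
$$\mu_t(T)\ge\delta\ \Longrightarrow\ \mu_t(T\cap N_i)\ge f(\delta)\text{ for all but at most }k\text{ indices }i.\tag{3}$$

Otherwise, along a subsequence, there are $T_t\in\mathcal R_t$ with $\mu_t(T_t)\ge\delta$ and $\mu_t(T_t\cap N_i)\to0$ for the same $k+1$ indices $i$. Along a further subsequence, $\nu_t|_{T_t}$ converges to some $\varphi\in\mathcal F$. Tightness shows that $\varphi\ne0$. Moreover, $\varphi$ vanishes on $k+1$ open halfspaces with independent normals. So $\varphi$ is pointed, a contradiction.

**The scales and the pool.** Choose $b>0$ such that $\mu_t(B_i)\ge b$ for all $i$ and all large $t$. Take $\varepsilon$ from Lemma 6 with $\alpha=1/(2n^{D+1})$. It does not depend on $t$. Put $J=100\cdot2^n$ and $\delta_0=\varepsilon b$. For $0\le s<J$, define
$$M_s=\Big\lceil\frac{100n}{f(\delta_s)}\Big\rceil,\qquad \delta_{s+1}=\min\Big\{\frac{\delta_s}{2},\ \frac1{100nM_s}\Big\}.$$
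Fix $t$ so large that $\mu_t(B_i)\ge b$ for all $i$ and (3) holds for $\delta_0,\dots,\delta_{J-1}$. Write $\mu=\mu_t$.

Draw $p_i$ from $\mu$ conditioned on $B_i$, independently for each $i$. Lemma 6 and a union bound over sets of $D+1$ indices give an outcome $S=\{p_1,\dots,p_n\}$ such that
$$T\in\mathcal R_t,\quad \mu(T)<\delta_0\quad\Longrightarrow\quad|T\cap S|\le D.\tag{4}$$
Fix this pool. The only point of $S$ that $h_i$ labels negative is $p_i$.

**The labeler.** Choose $i\in\{1,\dots,n\}$ and $s\in\{0,\dots,J-1\}$ uniformly and independently. Let $Y$ consist of $M_s$ independent samples from $\mu$. The target is $h_i$, and the labeling domain is
$$L=S\cup(Y\cap N_i).$$

**The learner.** By conditioning on its coins, we may assume that the learner is a decision tree of depth at most $q\le n$. The tree contains fewer than $2^n$ queries. Each region satisfies $\delta_{s+1}\le\mu(T)<\delta_s$ for at most one $s$. So, except with probability $1/100$, no region of the tree does this for the chosen $s$. Fix such an $s$.

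Assign to each query a default answer and a set of exceptional indices as follows.

| Query | Default answer | Exceptional $i$ |
|---|---|---|
| $(T,+1)$ with $\mu(T)\ge\delta_s$ | no | $\mu(T\cap N_i)<f(\delta_s)$ |
| $(T,+1)$ with $\mu(T)<\delta_{s+1}$ | yes | $p_i\in T$ |
| $(T,-1)$ with $T\cap S\ne\emptyset$ | no | $T\cap S=\{p_i\}$ |
| $(T,-1)$ with $T\cap S=\emptyset$ | yes | none |

By (3) and (4), each query has at most $\max\{D,k\}$ exceptional indices. Now fix a query and a non-exceptional $i$.

- In the first row, the answer differs from the default only if $Y$ misses $T\cap N_i$. This has probability at most $e^{-100n}\le1/(100n)$.
- In the second row, it differs only if $Y$ meets $T$. This has probability at most $M_s\delta_{s+1}\le1/(100n)$.
- In the third row, $T$ contains a positive pool point, so the default is correct.
- In the fourth row, the default is correct because all of $L\setminus S$ is negative.

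The path of default answers depends on $s$, but not on $i$ or $Y$. At most $q\max\{D,k\}$ indices are exceptional for a query on it. For any other index, the learner leaves the path with probability at most $1/100$. The labeling at the end of the path is correct for at most one index. Hence the success probability is at most
$$\frac{q\max\{D,k\}+1}{n}+\frac1{100}+\frac1{100}.\qquad∎$$

### B.3 Proofs of Theorem 1.2 and Corollary 1.4

*Proof of Theorem 1.2.* Restricting regions to a hyperplane does not increase the growth exponent. So $\mathcal R$ has growth exponent $D<\binom k2$, where $k=d-2$. By Theorem 2.2, some limit class contains no pointed function, and Theorem 2.3 applies.

We have $\max\{D,k\}\le d^2/2$ and $n\ge25$. A learner that makes fewer than $n/d^2$ queries therefore succeeds with probability at most $\frac12+\frac1{25}+\frac1{50}<\frac23$. ∎

*Proof of Corollary 1.4.* Here we take $k=d-1$. Consider any limit class $\lim\mathcal R(A_t,\nu_t)$, and let $B$ be the unit ball. Since $A_tB$ is an ellipsoid, there is $T_t\in\mathcal R$ with $B\subseteq A_t^{-1}T_t\subseteq\lambda B$. A subsequential limit of $\nu_t|_{A_t^{-1}T_t}$ equals one on $B$ and vanishes outside $\lambda B$, so it is pointed. Theorem 2.2 and Sauer's lemma complete the proof. ∎

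## C Missing Details in Section 3

We use the following result of [DTK23], in the form used in [KMT24] with accuracy $1/(2d)$.

**Theorem C.1 (Approximate Forster transform).** *Given a nonempty finite $S\subset\mathbb R^d\setminus\{0\}$, one can compute in polynomial time a subspace $V$ of some dimension $\ell\ge1$ and a linear isomorphism $A:V\to\mathbb R^\ell$ with the following properties. First, $|S\cap V|\ge\ell|S|/d$. Second, for every unit vector $v$, the mean of $(v\cdot Ax)^2/\|Ax\|^2$ over $x\in S\cap V$ is at least $1/(2\ell)$.*

The averaged quantity is at most one. So for each $v$, at least a $1/(4\ell)$ fraction of $S\cap V$ satisfies $|v\cdot Ax|\ge\|Ax\|/(2\sqrt d)$. These points form at least a $1/(4d)$ fraction of $S$.

*Proof of Theorem 1.3.*

**The query family.** We allow both labels on all regions of the form
$$\big(V\cap\{x:\mathfrak q(x)\ge0\}\cap H\big)\cup P.$$
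Here $V$ is a subspace, $\mathfrak q$ is a quadratic form, $H$ is an open homogeneous halfspace or all of $\mathbb R^d$, and $|P|\le1$.

On a finite set, the constraint $x\in V$ can be absorbed into $\mathfrak q$ by subtracting a large multiple of $\mathrm{dist}(x,V)^2$. Put $N=\binom{d+1}{2}$. By (i), the number of traces on $m$ points is at most
$$(m+1)^{d+1}\sum_{i\le N}\binom mi.$$
So the growth exponent is at most $N+d+1=\binom{d+2}{2}$.

For $m\ge2N$, Hoeffding's inequality bounds the sum by $2^m\exp\big(-(m-2N)^2/(2m)\big)$. A shattered set of size $m\ge2N$ must therefore satisfy
$$(m-2N)^2\le2m(d+1)\ln(m+1).$$
This gives $m\le d^2+O(d^{3/2}\sqrt{\log d})$.

**One round.** The origin is positive and can be removed from the pool. Apply Theorem C.1 to the unlabeled points and query $(V,+1)$. If the answer is yes, label all pool points in $V$ and end the round. Otherwise, identify $V$ with $\mathbb R^\ell$ through $A$. In these coordinates the target has a unit normal $w$.

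For a unit vector $v$, a vector $c\perp v$ and $r>0$, define
$$C(v,c,r)=\big\{x:v\cdot x>0,\ \|x-(v\cdot x)(v+c)\|^2\le r^2(v\cdot x)^2\big\}.$$
This is the cone over the ball with center $v+c$ and radius $r$ in the hyperplane $v\cdot x=1$. It and its negative pull back to allowed regions.

To *test* $v$, query $(zC(v,0,2\sqrt d),z)$ for each sign $z$ for which the region contains an unlabeled pool point. If all answers are yes, we label at least a $1/(4d)$ fraction of the unlabeled points and end the round.

**Locating a counterexample.** Suppose the test fails for the sign $z$. Given $\eta\in(0,1)$, we use $O(d^2\log(d/\eta))$ queries to find a unit vector $y$ with
$$v\cdot y\ge\frac1{5d},\qquad w\cdot y\le\eta.\tag{5}$$

Query the label of a pool point $p$ in the failed region. If it is $-z$, take $y=zp/\|p\|$. This always happens when $\ell=1$. Otherwise, as in [KMT24], add $p$ to each region below. A "no" answer then certifies that the cone contains a point of $L$ with label $-z$.

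Let $b_1,\dots,b_{\ell-1}$ be an orthonormal basis of $v^\perp$. A ball in $v^\perp$ with center $c$ and radius $r$ is covered by the balls with centers $c\pm rb_i/\sqrt d$ and radius $r\sqrt{1-1/d}$. Indeed, for a point at distance $s\le r$ from $c$, some coordinate differs from that of $c$ by at least $s/\sqrt d$. Its squared distance to the corresponding center is at most
$$s^2-2sr/d+r^2/d\le r^2(1-1/d).$$
The last inequality holds at $s=0$ and at $s=r$, and hence in between by convexity.

Start with $c=0$ and $r=2\sqrt d$. Query $(zC(v,c',r')\cup\{p\},z)$ for each covering ball $(c',r')$, and move to one that is answered no. After $O(d\log(d/\eta))$ steps, $r\le\eta$. Throughout,
$$\|c\|\le2\sum_{t\ge0}(1-1/d)^{t/2}\le4d.$$
The final ball contains a point $x$ with $w\cdot x\le0$, so $w\cdot(v+c)\le\eta$. Since $1\le\|v+c\|\le5d$, the vector $y=(v+c)/\|v+c\|$ satisfies (5).

**The perceptron.** Put $\tau=\lceil25d^2\ln(16d)\rceil$ and $\eta=1/(2\tau\sqrt d)$. For each starting vector $u\in\{\pm e_1,\dots,\pm e_\ell\}$, repeat the following at most $\tau$ times, stopping if $u=0$. Test $v=u/\|u\|$. If the test fails, find $y$ as in (5) and replace $u$ by $u-(u\cdot y)y$.

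Each update multiplies $\|u\|^2$ by at most $1-1/(25d^2)$. Since $0\le u\cdot y\le1$, it decreases $u\cdot w$ by at most $\eta$. One of the starting vectors has $u\cdot w\ge1/\sqrt d$. If all $\tau$ tests failed from that start, we would reach
$$\frac1{2\sqrt d}\le u\cdot w\le\|u\|\le\frac1{4\sqrt d},$$
which is impossible. So some test succeeds.

A round uses at most $2d\tau\cdot O(d^2\log d)=O(d^5\log^2d)$ queries, and there are $O(d\log n)$ rounds. Every label of a nonzero point is certified by a "yes" answer. Apart from the Forster transforms, the learner performs polynomially many arithmetic operations, comparisons and square roots. ∎
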